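# Koopman Spectra of Relaxation Oscillations with Regular Jumps at the Singular Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the Koopman operator encodes the frequencies and decay rates of a nonlinear flow. In this paper we determine how it behaves at the singular limit $\varepsilon\to0$ of a relaxation oscillation, where the flow becomes discontinuous. We treat smooth systems with any numbers of fast and slow variables, and compact sets of initial states whose singular orbits keep jumping from a compact set of regular folds. First, assuming that the singular return map is hyperbolic, we prove that the meromorphically continued Koopman resolvent converges, with an explicit correction of order $\varepsilon^{2/3}$ and an error $O(\varepsilon|\ln\varepsilon|)$. Its poles converge with their multiplicities in every bounded region. The return map may be chaotic and may have critical points. Hyperbolicity is automatic for one slow variable, and generic for two when the jump points form arcs. Second, assuming instead that the return map is a local diffeomorphism, we construct an exact hybrid factor of the flow, whose fibers contract at a rate of order $1/\varepsilon$. For the van der Pol oscillator we obtain the singular limits of both principal Koopman eigenfunctions, the fast one on a logarithmic scale.

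## 1 Introduction

The Koopman operator of a flow acts linearly on observables by composition, and its spectrum describes the flow globally [1]. For a stable planar limit cycle, two principal eigenfunctions have the isochrons and the isostables as their level sets [1, 2]. For chaotic flows, the role of eigenvalues is taken by the poles of the continued resolvent, called Ruelle–Pollicott resonances [3, 4].

In this paper we study the Koopman operator of the singularly-perturbed (SP) system

$$\varepsilon\dot x=F(x,y),\qquad \dot y=G(x,y),\qquad (x,y)\in\mathbb R^m\times\mathbb R^n, \tag{1}$$

where $F,G\in C^\infty$ and the dot is the derivative in the slow time $\tau$. The basic example is the van der Pol oscillator

$$\varepsilon\dot x=x-x^3/3+y,\qquad \dot y=-x. \tag{2}$$

As $\varepsilon\to0$, solutions follow the critical manifold $F=0$ and jump at its folds.

Katayama and Susuki [5] defined a Koopman operator for this discontinuous limit of (2) and found its eigenvalues and eigenfunctions. Their comparison with $\varepsilon>0$ was formal and numerical, and they left four questions open. Does the operator converge in a normed sense, with an asymptotic expansion? What happens for high-dimensional systems with complex dynamics? Are the level sets of the slow eigenfunction the fast fibers, although the global foliation of [6] is unavailable at folds? What geometry does the fast eigenfunction express? Their later paper [7] treats hybrid limit cycles, without the passage to the limit.

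For trajectories, much is known. The delay of order $\varepsilon^{2/3}$ at a fold is classical [8], and a single relaxation cycle has a complete expansion in any dimension [9]. Return maps are studied in [10, 11], chaotic attractors in [12], and the limiting phase response in [13, 14]. On the spectral side, resolvents of smooth hyperbolic flows continue meromorphically [15], and resonances are stable under regular perturbations [16, 17]. A degenerate limit of baker's maps is treated in [18]. These spectral results do not apply uniformly to (1), whose generator diverges and whose return map loses rank in the limit.

The main contributions of this paper are two-fold. Both concern compact sets of initial states whose singular orbits keep jumping from a compact set of regular folds.

First, we prove a spectral perturbation theorem at the singular limit (Theorem 1). If the singular return map is hyperbolic in the sense of Assumption 2, the continued resolvent satisfies

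$$\mathcal R^\varepsilon(s)=\mathcal R^0(s)+\varepsilon^{2/3}\mathcal R^1(s)+O(\varepsilon|\ln\varepsilon|)$$

in operator norm from $C^k$ functions to distributions, locally uniformly away from the poles of $\mathcal R^0$. In a bounded region of the $s$-plane, no resonance is created or lost. Hyperbolicity always holds for $n=1$, holds generically for $n=2$ when the jump points form arcs, and allows hyperbolic strange attractors for larger $n$. The proof combines the frequency decomposition of Baladi and Tsujii [19], a weight in the spirit of the escape functions of [20], and perturbation theory with loss of derivatives [16, 21]. We arrange these tools so that they never use the inverse or the Jacobian of the return map.

Second, if the singular return map is a local diffeomorphism, hyperbolic or not, we show that (1) has an exact hybrid factor for small $\varepsilon$ (Theorem 2). Its fibers continue the fast foliation through the folds, and all slow Lipschitz eigenfunctions are constant on them. For (2) we then find the limits of both principal eigenfunctions (Theorem 3).

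Section 2 introduces the geometry and the flows. Section 3 treats the Koopman operators and their spectra, and Section 4 the eigenfunctions. Section 5 concludes. The longer proofs are in the appendices.

## 2 Geometry and Flows of the Singularly-Perturbed System

We write $p=(x,y)$. Let $W_{\rm a}$ be the part of the critical manifold $W=\{F=0\}$ where all eigenvalues of $F_x$ have negative real parts. The *slow subsystem* is $\dot y=G$ on $W_{\rm a}$, where $y$ is a local coordinate. The *fast subsystem* is $dx/dt=F$ with $y$ constant. Let $D$ be the open set of points whose fast orbit converges to a point $\pi(p)\in W_{\rm a}$.

A point $z\in W$ is a *regular jump point* if the following hold.

- **(J1)** $F_x(z)$ has a simple eigenvalue $0$, and its other eigenvalues have negative real parts. Let $e,l$ be right and left null vectors with $l\cdot e=1$.
- **(J2)** The numbers $a=l\cdot F_{xx}[e,e]$ and $b=l\cdot F_yG$ satisfy $ab>0$.
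- **(J3)** The unique fast orbit leaving $z$ lies in $D$. Its limit $d(z)\in W_{\rm a}$ is the *drop point*.

These points form a manifold $J$ of dimension $n-1$, and exactly one slow orbit ends at each of them. If the slow orbit of $\pi(p)$ ends in $J$, let $h(p)$ be its end point and $T(p)$ its duration. The map $(h,T)$ is a smooth submersion, and it provides coordinates on the corresponding part of $W_{\rm a}$ (see Appendix A).

**Assumption 1.** There is a nonempty compact submanifold $Z\subset J$ of dimension $n-1$, possibly disconnected and with boundary, such that $d(Z)\subset\mathcal B:=h^{-1}(\operatorname{int}Z)$.

The *singular return map* and return time are

$$P=h\circ d:Z\to\operatorname{int}Z,\qquad r=T\circ d>0 .$$

Throughout, $V$ is any open set with $d(Z)\subset V$ and compact closure $\overline V\subset\mathcal B$.

We use three flows. The flow of (1) is $S^\varepsilon_\tau$. The *singular flow* $S^0_\tau$ first applies $\pi$, then follows the slow subsystem, and jumps from $z$ to $d(z)$ on reaching $z\in J$. Its jump points and jump times are

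$$z_j=P^j(h(p)),\qquad \tau_j=T(p)+r(z_0)+\dots+r(z_{j-1}),\qquad j\ge0 .$$

For the third flow, let $-\Omega=-2.338\ldots$ be the first zero of the Airy function ${\rm Ai}$, and put

$$\Delta(z)=\Omega\,\bigl(2/(ab)\bigr)^{1/3}. \tag{3}$$

For small $\mu\ge0$, the *delayed flow* $\hat S^\mu_\tau$ differs from $S^0_\tau$ only at the jumps. It rests at $z$ for the time $\mu\Delta(z)$. It then restarts from the point $d^\mu(z)\in W_{\rm a}$ near $d(z)$ whose slow coordinate is $y(z)+\mu\Delta(z)G(z)$. Its return map and return time are

$$\hat P^\mu=h\circ d^\mu,\qquad \hat r^\mu=\mu\Delta+T\circ d^\mu .$$

From now on $\delta=\varepsilon|\ln\varepsilon|$. We write $A^\varepsilon\simeq\hat A^\mu$ if $A^\varepsilon-\hat A^\mu=O(\delta)$ in $C^k$ for every $k$ when $\mu=\varepsilon^{2/3}$.

**Lemma 1.** *Suppose that the singular orbit of $p_0\in D$ is defined up to a time $\tau_*>0$, with finitely many jumps, all regular and none at $\tau_*$. Then, as functions of $(p,\tau)$ near $(p_0,\tau_*)$,*

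$$S^\varepsilon_\tau(p)\simeq\hat S^\mu_\tau(p),\qquad \int_0^\tau e^{-s\tau'}f(S^\varepsilon_{\tau'}p)\,d\tau'\simeq\int_0^\tau e^{-s\tau'}f(\hat S^\mu_{\tau'}p)\,d\tau'$$

*for each $f\in C^\infty$, locally uniformly in $s\in\mathbb C$. The orbit segments converge, in the Hausdorff metric, to the union of the slow arcs and fast orbits.*

The delay (3) is classical [8]. We need the estimate with all derivatives, and prove it in Appendix A.

Finally, we introduce a cross-section. Choose $T_0>0$ smaller than $\min_Zr$ and $\min_{\overline V}T$, and so small that every $z\in Z$ is reached in time $T_0$ from a point $p_*(z)\in W_{\rm a}$. For a small closed ball $B\subset\mathbb R^m$ around $0$, put

$$\Sigma=\{p_*(z)+(u,0):u\in B,\ z\in Z\}\subset\{T=T_0\},$$

with coordinates $\sigma=(u,z)$.

**Lemma 2.** *For small $\varepsilon$, the first return map $\mathcal P^\varepsilon:\Sigma\to\Sigma$, the return time $\mathcal T^\varepsilon$, the first entry map $E^\varepsilon:\overline V\to\Sigma$, and the entry time $\mathcal T^\varepsilon_{\rm in}$ are smooth, and*

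$$\mathcal P^\varepsilon\simeq(0,\hat P^\mu(z)),\qquad \mathcal T^\varepsilon\simeq\hat r^\mu(z),\qquad E^\varepsilon\simeq(0,h),\qquad \mathcal T^\varepsilon_{\rm in}\simeq T-T_0 .$$

*Proof.* Solve $T(S^\varepsilon_\tau p)=T_0$ near the singular crossing time, using Lemma 1 and the implicit function theorem. It remains to exclude earlier crossings. Locally $T$ depends only on $y$, so $\dot T<-1/2$ on a neighborhood of $p_*(Z)$ independent of $\varepsilon$. For small $B$, this neighborhood contains the fast orbits that start on $\Sigma$. By the choice of $T_0$, the rest of the singular orbit, including its fast parts, avoids $\Sigma$ until the stated crossing. Hausdorff convergence finishes the proof. ∎

## 3 Koopman Operators and Their Singular Limit

In this section we compare the spectra of the Koopman operators for $\varepsilon>0$ and $\varepsilon=0$.

### 3.1 Resolvents and resonances

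For small $\varepsilon\ge0$ and $f\in C^\infty(\mathbb R^{m+n})$, define functions on $V$ by

$$U^\varepsilon_\tau f=f\circ S^\varepsilon_\tau,\qquad \mathcal R^\varepsilon(s)f=\int_0^\infty e^{-s\tau}U^\varepsilon_\tau f\,d\tau,\qquad \operatorname{Re}s>0 .$$

We regard $\mathcal R^\varepsilon(s)f$ as a distribution, paired with densities $\rho\in C_c^\infty(V)$ of initial states. When $\mathcal R^\varepsilon$ continues meromorphically, its poles are the *resonances*. The *multiplicity* of a resonance is the rank of the residue.

Resonances generalize Koopman eigenvalues. If $U^\varepsilon_\tau\phi=e^{\lambda\tau}\phi$ with $\phi$ smooth and not identically zero on $V$, then $\lambda$ is a resonance. Conversely, let $L^\varepsilon$ be the vector field of (1), and let $L^0=G(\pi(p))\cdot\nabla_y$. Then $(s-L^\varepsilon)\mathcal R^\varepsilon(s)f$ equals $f$, or $f\circ\pi$ if $\varepsilon=0$. So the coefficients $c_j$ of $(s-\lambda)^{-j}$ in $\mathcal R^\varepsilon(s)f$ satisfy

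$$c_{j+1}=(L^\varepsilon-\lambda)c_j,\qquad j\ge1. \tag{4}$$

The range of the residue therefore consists of generalized eigenfunctions, which may be distributions.

### 3.2 Hyperbolicity of the singular return map

We express hyperbolicity by a quadratic form, as Lewowicz [22] did for diffeomorphisms. Working with covectors allows $P$ to be non-invertible and to have critical points.

**Assumption 2.** There is a continuous family of quadratic forms $Q_z$ on $T_z^*Z$ such that

$$Q_z\bigl(DP(z)^{\top}\xi\bigr)>Q_{P(z)}(\xi)\qquad\text{for all } z\in Z \text{ and all nonzero } \xi\in T^*_{P(z)}Z .$$

Assumptions 1 and 2 persist under small perturbations of $(F,G)$. The next statement shows their scope (see Appendix B for its proof).

**Proposition 1.** *Under Assumption 1, Assumption 2 holds:*

(a) *always, if $n=1$;*

(b) *if $P$ is expanding, or if $Z$ is a sufficiently small trapping neighborhood of a linearly attracting cycle of $P$, or of a hyperbolic attractor near which $P$ is a diffeomorphism;*

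(c) *after an arbitrarily $C^\infty$-small perturbation of $(F,G)$, if $n=2$ and $Z$ is a finite union of arcs.*

Strange attractors do occur in (b). Append to (2) slow variables that follow an isotopy while the orbit descends a piece of the right branch, and are at rest on the remainder of the slow arcs. Then $P^2$ can be any diffeomorphism isotopic to the identity. For $n=3$ it can have a Plykin attractor.

### 3.3 Convergence of the spectrum

The following is the main result (see Appendix C for its proof).

**Theorem 1.** *Under Assumptions 1 and 2 there is $\varepsilon_0>0$ with the following properties.*

(i) *For $0\le\varepsilon\le\varepsilon_0$, the resolvent $\mathcal R^\varepsilon$ continues meromorphically to $\mathbb C$, and all multiplicities are finite.*

(ii) *There is a meromorphic family $\mathcal R^1$ with the following property. If a compact set $\mathcal C\subset\mathbb C$ contains no pole of $\mathcal R^0$, then for small $\varepsilon$ it contains no pole of $\mathcal R^\varepsilon$, and*

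$$\bigl|\bigl\langle(\mathcal R^\varepsilon(s)-\mathcal R^0(s)-\varepsilon^{2/3}\mathcal R^1(s))f,\rho\bigr\rangle\bigr|\le C\,\varepsilon|\ln\varepsilon|\,\|f\|_{C^k}\|\rho\|_{C^k},\qquad s\in\mathcal C. \tag{5}$$

*Here $C$ and $k$ depend on $\mathcal C$, and the norm of $f$ is taken on a fixed ball. For large $\operatorname{Re}s$,*

$$\mathcal R^1(s)f(p)=\sum_{j\ge0}e^{-s\tau_j}\Delta(z_j)\Bigl\{f(z_j)+\bigl[(G(z_j)\cdot\nabla_y-s)\mathcal R^0(s)f\bigr](d(z_j))\Bigr\}. \tag{6}$$

(iii) *Let $\lambda$ be a pole of $\mathcal R^0$ of multiplicity $\ell$. For small $\varepsilon$, a small fixed disc around $\lambda$ contains exactly $\ell$ resonances of $\mathcal R^\varepsilon$, counted with multiplicity. Their distance from $\lambda$ is $O(\varepsilon^{2/(3\ell)})$. If $\ell=1$, the resonance is*

$$\lambda^\varepsilon=\lambda+\varepsilon^{2/3}\lambda^1+O(\varepsilon|\ln\varepsilon|),\qquad\text{where}\quad \lambda^1\operatorname{Res}_\lambda\mathcal R^0=\operatorname{Res}_\lambda\bigl[(s-\lambda)\mathcal R^1\bigr]. \tag{7}$$

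Integrating (5) around the disc gives the same expansion for the sum of the residues, which is the total spectral projection.

As an application, suppose that $0$ has multiplicity one for $\mathcal R^0$. Since $\mathcal R^\varepsilon1=1/s$, the nearby resonance stays at $0$. By the Hardy–Littlewood Tauberian theorem, the long-time average of $\langle U^\varepsilon_\tau f,\rho\rangle$ exists and is given by the residue. Long-time averages therefore also have an expansion of the form $c_0+c_1\varepsilon^{2/3}+O(\varepsilon|\ln\varepsilon|)$, even when the oscillation is chaotic.

## 4 Singular Limit of Koopman Eigenfunctions

In this section we relate eigenfunctions to the fast fibers. Assumption 2 is not needed.

### 4.1 An exact hybrid factor

A map $P^\varepsilon:Z\to Z$ and a positive function $r^\varepsilon$ on $Z$ define a hybrid semiflow $\Psi^\varepsilon_\tau$ on $Z\times(0,\infty)$. The second coordinate decreases at unit speed. On reaching $(z,0)$, the state is reset to $(P^\varepsilon(z),r^\varepsilon(z))$.

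The map $(h,T)$ sends the singular flow to the hybrid semiflow with data $(P,r)$. The next theorem shows that this reduction persists exactly (see Appendix D for its proof). Let $V^\varepsilon=\bigcup_{\tau\ge0}S^\varepsilon_\tau(V)$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $P$ is a local diffeomorphism. For each $k\ge1$ there are $c,\tau_*>0$ such that, for all small $\varepsilon>0$, there exist $C^k$ data $(P^\varepsilon,r^\varepsilon)$ and a map $\Pi^\varepsilon=(h^\varepsilon,T^\varepsilon):V^\varepsilon\to Z\times(0,\infty)$ with the following properties.*

(i) $\Pi^\varepsilon\circ S^\varepsilon_\tau=\Psi^\varepsilon_\tau\circ\Pi^\varepsilon$ *for all $\tau\ge0$.*

(ii) $\Pi^\varepsilon=(h,T)+O(\delta)$ *in $C^k(V)$, and $(P^\varepsilon,r^\varepsilon)=(\hat P^\mu,\hat r^\mu)+O(\delta)$ in $C^k(Z)$, where $\mu=\varepsilon^{2/3}$.*

(iii) *If $\Pi^\varepsilon(p)=\Pi^\varepsilon(p')$, then $|S^\varepsilon_\tau p-S^\varepsilon_\tau p'|\le e^{-c\tau/\varepsilon}$ for all $\tau\ge\tau_*$.*

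(iv) *Every Lipschitz Koopman eigenfunction on $V^\varepsilon$ whose eigenvalue satisfies $\operatorname{Re}\lambda>-c/\varepsilon$ has the form*

$$\phi=e^{-\lambda T^\varepsilon}\,\bar\phi\circ h^\varepsilon,\qquad\text{where}\quad \bar\phi\circ P^\varepsilon=e^{\lambda r^\varepsilon}\bar\phi\ \text{ on }h^\varepsilon(V^\varepsilon). \tag{8}$$

### 4.2 The van der Pol oscillator

For (2), take $Z=\{(1,-2/3),(-1,2/3)\}$. Then $\mathcal B=D$ is the plane without the middle branch of $W$ and without the half-lines $\{\pm x>1,\ y=\mp2/3\}$. We write $D=D_+\cup D_-$ according to the sign of the $x$-coordinate of $\pi(p)$, and let $\bar x(p)>1$ be the modulus of that coordinate. Put

$$\varphi(x)=\ln x-\frac{x^2}2,\qquad \chi(x)=\ln x-x^2+\frac{x^4}4,\qquad \Theta=3-2\ln2,\qquad \nu^0=-\frac{3/2+2\ln2}{\Theta}.$$

Along slow orbits, $d\varphi(\bar x)=d\tau$ and $d\chi(\bar x)=F_x\,d\tau$.

The limit cycle has a frequency $\omega^\varepsilon$ and a Floquet exponent $\nu^\varepsilon$. The principal eigenfunctions $\phi^\varepsilon_{{\rm i}\omega}$ and $\phi^\varepsilon_\nu$, with eigenvalues ${\rm i}\omega^\varepsilon$ and $\nu^\varepsilon$, are smooth on $\mathbb R^2\setminus\{0\}$ and unique up to constant factors [2]. Their limits are as follows (see Appendix E for the proof).

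**Theorem 3.** (i) *Normalize $\phi^\varepsilon_{{\rm i}\omega}(2,2/3)=1$. In every $C^k$ norm on compact subsets of $D_\pm$,*

$$\phi^\varepsilon_{{\rm i}\omega}=\pm\exp\left(2\pi{\rm i}\,\frac{\varphi(\bar x)-\varphi(2)}{\Theta+3\Omega\varepsilon^{2/3}}\right)+O(\varepsilon|\ln\varepsilon|).$$

*In particular, $\phi^\varepsilon_{{\rm i}\omega}$ converges in $L^q_{\rm loc}(\mathbb R^2)$ for $1\le q<\infty$.*

(ii) *Let $p,p'\in D$ lie neither on the singular cycle nor on the lines $|y|=2/3$. Then*

$$\lim_{\varepsilon\to0}\varepsilon\ln\left|\frac{\phi^\varepsilon_\nu(p)}{\phi^\varepsilon_\nu(p')}\right|=\Phi(p)-\Phi(p'),\qquad \Phi=\nu^0\varphi(\bar x)-\chi(\min\{\bar x,2\}).$$

### 4.3 Discussion

The limit in Theorem 3(i) is, up to a constant factor, the eigenfunction constructed in [5]. The level sets of $\phi^\varepsilon_{{\rm i}\omega}$ in $V$ are locally the fibers of $\Pi^\varepsilon$. By Theorem 2, these are invariant, close to the fibers of $\pi$, and contracted at the fast rate. In this sense the conjecture of [5] about level sets holds.

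Theorem 3(ii) explains the shape of the fast eigenfunction. For $\bar x<2$, the function $\Phi$ measures how far the accumulated fast contraction departs from its mean rate $\nu^0$. Contraction that occurs before an orbit reaches the level of the drop point does not bring it closer to the cycle on this scale. Hence only the term $\nu^0\varphi$ varies for $\bar x>2$. This accounts for the rapid growth in $|y|>2/3$ observed in [5], and it gives $\Phi$ a corner at $\bar x=2$.

For (2), the poles of $\mathcal R^0$ are $2\pi{\rm i}j/\Theta$, $j\in\mathbb Z$, and (7) reduces to Dorodnitsyn's expansion of the period. The next term of that expansion is a nonzero multiple of $\varepsilon\ln\varepsilon$ [8], so the error in Theorem 1 is sharp.

## 5 Conclusion

For relaxation oscillations with regular jumps and a hyperbolic singular return map, we proved that the singular Koopman operator gives the limit of the spectrum in every bounded region, and we computed the first correction. When the return map is a local diffeomorphism, the slow eigenfunctions come from an exact hybrid factor.

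Two problems remain open. Our estimates are not uniform in $\operatorname{Im}s$, so they do not give mixing rates uniform in $\varepsilon$. Also, folded singularities and canards are excluded by (J2).

## Appendix A. Proof of Lemma 1

Fix $k$. We use two standard facts, in a finite smoothness class much larger than $k$.

**(F1)** (Fenichel [23].) If the slow orbit of $\pi(p_0)$ stays in $W_{\rm a}$ up to time $\tau_*>0$, then in $C^k$ near $(p_0,\tau_*)$,

$$S^\varepsilon_\tau=S^\varepsilon_\tau\circ\pi^\varepsilon+O(e^{-c/\varepsilon})=S^0_\tau+O(\varepsilon).$$

Here $\pi^\varepsilon=\pi+O(\varepsilon)$ projects onto a locally invariant slow manifold of dimension $n$.

**(F2)** (Center manifold and strong stable foliation [24, Ch. 5].) Near a regular jump point there are coordinates $(v,x,y)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^n$, smooth also in $\varepsilon$, in which (1) reads

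$$\varepsilon\dot v=A(v,x,y,\varepsilon)v,\qquad \varepsilon\dot x=f(x,y,\varepsilon),\qquad \dot y=g(x,y,\varepsilon).$$

The new $y$ differs from the old one by $O(\varepsilon)$. While an orbit stays in the chart, $v$ and its derivatives in the initial data are $O(e^{-c\tau/\varepsilon})$.

In Steps 1–3, the symbols $x,f,g$ refer to this chart. Translating $x$ by a function of $y$, and reflecting it if necessary, we arrange

$$f_x=x\,a(x,y)+\varepsilon a_1(x,y,\varepsilon),\qquad b:=f_yg,\qquad a,b>0 .$$

At jump points, the product $ab$ is the one in (J2). We append $\tau$ to $y$ as a component with $\dot\tau=1$. Slow orbits then solve $dy/dx=-f_xg/b$ at $\varepsilon=0$. This equation is regular at $x=0$, which gives the properties of $(h,T)$ stated in Section 2.

As in [8], we take $x\in[-\varrho,\varrho]$ as the independent variable, with $\varrho$ small. With $w=\varepsilon\dot x=f$ and $'=d/dx$,

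$$w'=f_x+\frac{\varepsilon b}{w},\qquad y'=\frac{\varepsilon g}{w}. \tag{A1}$$

We write $O_*$ for a bound that also holds for all derivatives in the initial point $p$ up to order $k$. By (F1), the values of $y$ and $w/\varepsilon$ at $x=-\varrho$ equal their singular values up to $O_*(\varepsilon)$. Put

$$\langle x\rangle=|x|+\varepsilon^{1/3},\qquad M(x)=\begin{cases}\varepsilon/\langle x\rangle,&x\le0,\\ \langle x\rangle^2,&x\ge0.\end{cases}$$

The function $M$ is continuous, and $\varepsilon/M\le\langle x\rangle$.

**Step 1: uniform bounds.** We claim that

$$w\ge cM,\qquad w=O_*(M),\qquad y=O_*(1). \tag{A2}$$

On a curve $w=KM$, the derivative $(w-KM)'$ equals

$$f_x+\frac{b\langle x\rangle}{K}-\frac{K\varepsilon}{\langle x\rangle^2}\quad(x<0),\qquad f_x+\frac{\varepsilon b}{K\langle x\rangle^2}-2K\langle x\rangle\quad(x>0).$$

We always have $|f_x|\le C\langle x\rangle$. For $|x|\ge\varepsilon^{1/3}$, the term $f_x$ has the sign of $x$ and modulus at least $c\langle x\rangle$. For $|x|\le\varepsilon^{1/3}$ we have $\varepsilon/\langle x\rangle^2\ge\langle x\rangle/8$. So both expressions are positive for small $K$ and negative for large $K$.

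Initially $w/M$ is close to $b/a$. Hence $cM\le w\le CM$, with constants independent of $\varrho$. Then $y'=O(\langle x\rangle)$, so the orbit stays in the chart if $\varrho$ is small.

For the derivatives we use the following comparison. Let $j\in\{0,1\}$ and $\beta\ge c\varepsilon/M^2$. On any interval starting at $-\varrho$,

$$|u'+\beta u|\le N\langle x\rangle^{1+j},\quad |u(-\varrho)|\le N\varepsilon\quad\Longrightarrow\quad|u|\le CNM\langle x\rangle^j. \tag{A3}$$

Indeed, $(M\langle x\rangle^j)'+\beta M\langle x\rangle^j\ge c\langle x\rangle^{1+j}$. Both terms are nonnegative; the second gives the bound for $x<0$, and the first gives it for $x>0$.

Let $\partial$ be a derivative in $p$, and assume (A2) for all lower orders. The $y$-derivatives of $f_x$ are $O(\langle x\rangle)$, so (A1) gives

$$(\partial w)'+\frac{\varepsilon b}{w^2}\partial w=O\bigl(\langle x\rangle(1+|\partial y|)\bigr),\qquad (\partial y)'=O\bigl(1+|\partial y|+|\partial w|/M\bigr).$$

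By (A3), $|\partial w(x)|\le CM(x)(1+\sup_{[-\varrho,x]}|\partial y|)$. Gronwall's inequality then bounds $\partial y$. This proves (A2) by induction.

**Step 2: comparison with the Riccati equation.** Let $a_*,b_*,g_*$ be the values of $a,b,g$ at $(0,y(0))$. The equation $\varepsilon\,dx/d\theta=a_*x^2/2+b_*\theta$ has the solution

$$x=-\frac{2\varepsilon}{a_*}\frac{d}{d\theta}\ln{\rm Ai}\Bigl(-\bigl(a_*b_*/(2\varepsilon^2)\bigr)^{1/3}\theta\Bigr),$$

which has a simple pole at $\theta_*=\varepsilon^{2/3}\Omega(2/(a_*b_*))^{1/3}$. As a function of $x$, its velocity $\bar w=\varepsilon\,dx/d\theta$ solves $\bar w'=a_*x+\varepsilon b_*/\bar w$. The differentiable asymptotic series of ${\rm Ai}$ gives $\bar w(-\varrho)/\varepsilon=b_*/(a_*\varrho)+O_*(\varepsilon)$. So Step 1 applies to $\bar w$ as well.

This solution passes $x=0$ at $\theta=\bar w(0)/b_*$, and it passes $x=\varrho$ at $\theta=\theta_*+O_*(\varepsilon)$. Thus

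$$\frac{\bar w(0)}{b_*}+\int_0^\varrho\frac{\varepsilon}{\bar w}\,dx=\theta_*+O_*(\varepsilon). \tag{A4}$$

By (A2), $y-y(0)=O_*(\langle x\rangle^2)$. Hence $u=w-\bar w$ satisfies $u'+\beta u=O_*(\langle x\rangle^2)$, where $\beta=\varepsilon b_*/(w\bar w)=O_*(\varepsilon/M^2)$. Applying (A3) with $j=1$ to $u$, and successively to its derivatives, gives

$$w-\bar w=O_*(M\langle x\rangle). \tag{A5}$$

**Step 3: the delay.** Let $Y(x,y)$ be the first integral of $dy/dx=-f_xg/b$ with $Y(0,y)=y$. Along (A1) we have $dY/dx=w'H$, where $H=Y_yg/b$ and $dH/dx=O_*(1)$. At $x=-\varrho$ we have $Y=y(z)+O_*(\varepsilon)$, where $z=h(p)$. Since $\int_{-\varrho}^0M=O(\delta)$, integration by parts and (A5) give

$$y(0)=y(z)+\bar w(0)g_*/b_*+O_*(\delta).$$

Since $\int_0^\varrho\varepsilon\langle x\rangle/M=O(\delta)$, (A1) and (A5) give

$$y(\varrho)=y(0)+g_*\int_0^\varrho\frac{\varepsilon}{\bar w}\,dx+O_*(\delta).$$

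By (A4), $y(\varrho)=y(z)+\theta_*g_*+O_*(\delta)$. The starred coefficients differ from their values at $z$ by $O_*(\varepsilon^{2/3})$. Separating the time component again, we find at $x=\varrho$ that

$$y=y(z)+\varepsilon^{2/3}\Delta(z)G(z)+O_*(\delta),\qquad \tau=T(p)+\varepsilon^{2/3}\Delta(z)+O_*(\delta). \tag{A6}$$

**Step 4: conclusion.** At $x=\varrho$ the variable $v$ is $O_*(e^{-c/\varepsilon})$. The exit point is close to the fast orbit leaving $z$, so it lies in $D$ by (J3). Applying (F1) from that point, and using (A6), proves the first assertion across one jump. Composition gives it across finitely many.

Hausdorff convergence follows from Fenichel's theorem and regular perturbation outside the charts, since the charts can be taken arbitrarily small.

For the integrals, append slow variables $\theta,s,I$ with $\dot\theta=1$, $\dot s=0$ and $\dot I=e^{-s\theta}f(x,y)$, where $f$ is again the observable. The jumps remain regular, with the same $\Delta$. At a jump, the delayed flow adds $\mu\Delta e^{-s\theta}f(z)$ to $I$. This is the integral over the resting time up to $O(\mu^2)$, and $\mu^2=o(\delta)$. ∎

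## Appendix B. Proof of Proposition 1

Part (a) is vacuous, since $Z$ is finite. For (b), use an adapted metric. Take $Q=|\xi|^2$ for an expanding map and $Q=-|\xi|^2$ for an attracting cycle. On a hyperbolic attractor take $Q=\|\xi|_{E^u}\|^2-\|\xi|_{E^s}\|^2$, and extend it continuously.

For (c), embed the arcs in an interval and extend $P$ to a smooth self-map. By the theorem of Kozlovski, Shen and van Strien [25], there are hyperbolic maps $\tilde P$ arbitrarily $C^\infty$-close to it. This means that $\tilde P$ has finitely many linearly attracting cycles, and that the complement of their basins is uniformly expanding.

*The quadratic form.* Choose a metric in which $|\tilde P'|>1$ on the expanding set and $|\tilde P'|\le\vartheta<1$ near the cycles. Let $\theta_0:[\text{interval}]\to[0,1]$ be a continuous nonincreasing function of the distance to the cycles, equal to $1$ near them and supported in that contracting neighborhood. The functions $\theta_j=\theta_0\circ\tilde P^j$ increase with $j$. Choose $N\ge1$ with $\theta_N=1$ on the compact set $\{|\tilde P'|\le1\}$. For small $\gamma>0$, put

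$$q_+=1-\theta_N,\qquad q_-=\sum_{j=0}^{N-1}\gamma^j\theta_j .$$

Then

$$|\tilde P'|^2q_+-q_+\circ\tilde P\ge(|\tilde P'|^2-1)q_+,$$

$$q_-\circ\tilde P-|\tilde P'|^2q_-\ge(1-\vartheta^2-C\gamma)\sum_{j=1}^N\gamma^{j-1}\theta_j .$$

Both right-hand sides are nonnegative. The first is positive where $\theta_N<1$, and the second where $\theta_N>0$. So $Q=(q_+-q_-)|\xi|^2$ satisfies Assumption 2 for $\tilde P$.

*The perturbation.* Since $h|_{W_{\rm a}}$ is a submersion, $\tilde P=h\circ\tilde d$ on $Z$ for some $\tilde d:Z\to W_{\rm a}$ close to $d$. Since $y|_Z$ is an immersion, there is a near-identity map $H$ on a neighborhood of $Z$, locally of the form $(x,y)\mapsto(x,\tilde y(y))$, with $y(Hz)=y(\tilde d(z))$.

Replace $F$ by $F\circ H^{-1}$ near $Z$. We use a fixed cutoff whose support avoids the slow arcs from $d(Z)$ wherever $T\ge T_0/3$. The new jump points are $Hz$, with drop points $\tilde d(z)$. The slow orbit that ended at $z$ now ends at $H(\kappa(z))$, with $\kappa$ close to the identity. A small change of $G$ in the flow box $T_0/3<T<2T_0/3$ cancels $\kappa$. The new singular return map is $H\tilde PH^{-1}$. ∎

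## Appendix C. Proof of Theorem 1

Define an operator on $C^\infty(\Sigma)$ by $K^\varepsilon(s)g=e^{-s\mathcal T^\varepsilon}g\circ\mathcal P^\varepsilon$. Let $I^\varepsilon f$ be the integral of $e^{-s\tau}U^\varepsilon_\tau f$ up to the return time, a function on $\Sigma$. Let $I^\varepsilon_{\rm in}f$ be the same integral up to the entry time, a function on $V$. For $\operatorname{Re}s>0$,

$$\mathcal R^\varepsilon f=I^\varepsilon_{\rm in}f+e^{-s\mathcal T^\varepsilon_{\rm in}}\sum_{j\ge0}\bigl((K^\varepsilon)^jI^\varepsilon f\bigr)\circ E^\varepsilon. \tag{C1}$$

By Lemmas 1 and 2, all maps and functions entering (C1) have expansions $A^0+\varepsilon^{2/3}A^1+O(\delta)$ in every $C^k$. The first two terms are those of the delayed flow. They are also bounded in every $C^k$ on one fixed interval $[0,\varepsilon_0]$, since they depend smoothly on $\varepsilon>0$. The uniform boundedness principle on $C^\infty$ bounds the remainders of $I^\varepsilon f$ and $I^\varepsilon_{\rm in}f$ by $C\delta\|f\|_{C^{k'}}$ for some $k'$, locally uniformly in $s$.

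**Step 1: the spaces.** Extend the quadratic form to $T^*\Sigma$ by $Q_\sigma(\xi_u,\xi_z)=Q_z(\xi_z)-|\xi_u|^2$. Since $\mathcal P^0(u,z)=(0,Pz)$, Assumption 2 and compactness give

$$Q_\sigma\bigl(D\mathcal P^0(\sigma)^\top\xi\bigr)\ge Q_{\mathcal P^0\sigma}(\xi)+2c|\xi|^2. \tag{C2}$$

Let $\Sigma_1\subset\operatorname{int}\Sigma$ be a compact neighborhood of $\mathcal P^0(\Sigma)\cup E^0(\overline V)$. Fix finitely many product charts covering $\Sigma_1$, and regard their images as subsets of a torus.

For small $\eta>0$, choose finitely many smooth $\theta_i$ with $0\le\theta_i\le1$ and $\sum\theta_i^2=1$ on $\Sigma_1$. Each support has diameter at most $\eta$, contains a point $\sigma_i$, and lies at a fixed distance from the boundary of its assigned chart.

Take also a smooth partition of unity in frequency. It consists of one function supported in $|\xi|\le2$, and the dilates by $1,2,4,\dots$ of finitely many functions whose supports lie in $1\le|\xi|\le4$ and have diameter at most $\eta$. By Poisson summation, the associated Fourier multipliers are uniformly bounded on $L^\infty$ of the torus.

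An index $\alpha$ is a pair consisting of a cutoff $\theta_\alpha$, with its point $\sigma_\alpha$, and a frequency cutoff $\psi_\alpha$. Pick $\xi_\alpha\in\operatorname{supp}\psi_\alpha$ with $|\xi_\alpha|\ge1$. Each dyadic range of $|\xi_\alpha|$ contains boundedly many indices. With $Q_\alpha=Q_{\sigma_\alpha}(\xi_\alpha)$ and a small $\gamma>0$, put

$$n_\alpha=|Q_\alpha|+\gamma|\xi_\alpha|^2,\qquad \omega_\alpha=\begin{cases}n_\alpha,&Q_\alpha<0,\\ 1/n_\alpha,&Q_\alpha\ge0.\end{cases}$$

Consider sequences $v=(v_\alpha)$ of trigonometric polynomials, where $v_\alpha$ has its frequencies in $\operatorname{supp}\psi_\alpha$. For $N\ge3$ and $j=0,1,2$, let $X_j$ be the completion of the finite sequences in the norm

$$\|v\|_j=\sup_\alpha\,\omega_\alpha^N|\xi_\alpha|^{-j}\|v_\alpha\|_\infty .$$

Thus $X_0\subset X_1\subset X_2$. Let $\mathsf P$ be the finite-rank projection onto the indices with $|\xi_\alpha|<\Xi$. For smooth $g$ and finite $v$, put

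$$\mathsf Ag=\bigl(\psi_\alpha(-{\rm i}\nabla)(\theta_\alpha g)\bigr)_\alpha\in X_0,\qquad \mathsf Sv=\sum_\alpha\theta_\alpha v_\alpha .$$

The series $\mathsf{SA}g$ converges in $C^\infty$ and equals $g$ on $\Sigma_1$.

**Step 2: the main estimate.**

**Lemma 3.** *For small $\eta$ and $\gamma$ there is $\vartheta<1$ with the following property. Let $\mathcal P:\Sigma\to\Sigma_1$ range over a $C^\infty$-bounded set of maps within $C^1$-distance $\eta$ of $\mathcal P^0$. Let $Kg=a\cdot(Yg)\circ\mathcal P$, where $a$ is smooth and $Y$ is a fixed differential operator of order $q$. If $j+q\le2$, then $\mathsf L=\mathsf AK\mathsf S$ is bounded from $X_j$ to $X_{j+q}$, and for large $\Xi$,*

$$\|\mathsf L\|\le C_N\|a\|_{C^k},\qquad \|\mathsf L(1-\mathsf P)\|\le C\vartheta^N\|a\|_\infty+C_N\Xi^{-1}\|a\|_{C^k}.$$

*Here $k$ depends on $N$, and $C$ does not.*

*Proof.* Each single column of $\mathsf L$ decays rapidly, so it suffices to treat blocks $\mathsf L_{\beta\alpha}$ with $|\xi_\alpha|\ge\Xi\ge1/\eta$. Call $\alpha$ *linked* to $\beta$ if

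$$\operatorname{dist}(\mathcal P^0\sigma_\beta,\sigma_\alpha)\le C_0\eta,\qquad |\xi_\beta-D\mathcal P^0(\sigma_\beta)^\top\xi_\alpha|\le C_0\eta(|\xi_\alpha|+|\xi_\beta|).$$

The constant $C_0$ is large and independent of $\eta$.

If the first condition fails, the block vanishes. Otherwise its Fourier matrix elements are oscillatory integrals with phases $\xi\cdot\mathcal P(\sigma)-\xi'\cdot\sigma$, where $\xi\in\operatorname{supp}\psi_\alpha$ and $\xi'\in\operatorname{supp}\psi_\beta$. If the second condition fails, the gradient of the phase has modulus at least $\eta(|\xi_\alpha|+|\xi_\beta|)$. Integration by parts then gains any power of $|\xi_\alpha|+|\xi_\beta|$. The number of matrix elements and the weights are polynomially bounded. So the unlinked blocks contribute at most $C_N\Xi^{-1}\|a\|_{C^k}$.

For linked indices and small $\eta$, (C2) and the uniform continuity of $Q$ give

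$$|\xi_\beta|\le C|\xi_\alpha|,\qquad Q_\beta\ge Q_\alpha+c|\xi_\alpha|^2 .$$

For small $\gamma$, this leaves three cases.

- If $Q_\alpha,Q_\beta<0$, then $n_\beta\le n_\alpha-\frac c2|\xi_\alpha|^2$.
- If $Q_\alpha,Q_\beta\ge0$, then $n_\beta\ge n_\alpha+\frac c2|\xi_\alpha|^2$. In particular, $|\xi_\alpha|$ and $|\xi_\beta|$ are comparable.
- If $Q_\alpha<0\le Q_\beta$, then $\omega_\beta/\omega_\alpha\le C|\xi_\alpha|^{-2}$.

Since $n_\alpha$ is comparable to $|\xi_\alpha|^2$, in all cases we obtain, for large $\Xi$,

$$\omega_\beta/\omega_\alpha\le\min\bigl\{\vartheta,\ C|\xi_\beta|^2/|\xi_\alpha|^2\bigr\}$$

with a fixed $\vartheta<1$. Composition does not increase the supremum norm, so Bernstein's inequality gives $\|\mathsf L_{\beta\alpha}\|\le C\|a\|_\infty|\xi_\alpha|^q$. For fixed $\beta$, the linked blocks therefore contribute at most

$$C\|a\|_\infty\sum_{\alpha}\Bigl(\frac{\omega_\beta}{\omega_\alpha}\Bigr)^N\Bigl(\frac{|\xi_\alpha|}{|\xi_\beta|}\Bigr)^{j+q}\le C\|a\|_\infty\vartheta^{N-2}\sum_{|\xi_\alpha|\ge|\xi_\beta|/C}\Bigl(\frac{|\xi_\beta|}{|\xi_\alpha|}\Bigr)^{4-j-q}\le C\vartheta^N\|a\|_\infty .\qquad∎$$

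**Step 3: continuation.** Choose $\varepsilon_0$ so that Lemma 3 applies to $\mathcal P^\varepsilon$. This choice does not depend on $N$. Put $\mathsf M^\varepsilon(s)=\mathsf AK^\varepsilon(s)\mathsf S$, which is holomorphic in $s$.

On a half-strip $\{\operatorname{Re}s>-A,\ |\operatorname{Im}s|<A\}$, the function $e^{-s\mathcal T^\varepsilon}$ is bounded in every $C^k$. Choose first $N$ and then $\Xi$ so that $\|\mathsf M^\varepsilon(1-\mathsf P)\|\le1/2$ on each $X_j$, uniformly in $\varepsilon$ and $s$. With $\mathsf G^\varepsilon=(1-\mathsf M^\varepsilon(1-\mathsf P))^{-1}$,

$$\mathsf G^\varepsilon(1-\mathsf M^\varepsilon)=1-\mathsf G^\varepsilon\mathsf M^\varepsilon\mathsf P. \tag{C3}$$

The right-hand side is block triangular. Its diagonal blocks are the identity and the finite matrix $1-\mathsf{PG}^\varepsilon\mathsf M^\varepsilon\mathsf P$. Let $\mathfrak d^\varepsilon(s)$ be the determinant of this matrix. As $\operatorname{Re}s\to\infty$, we have $\|\mathsf M^\varepsilon\|\to0$ and $\mathfrak d^\varepsilon\to1$. So $(1-\mathsf M^\varepsilon)^{-1}$ is meromorphic.

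Next, put $\mathsf E^\varepsilon v=\sum_\alpha(\theta_\alpha v_\alpha)\circ E^\varepsilon$. We show that this defines a distribution on $V$ for $v\in X_2$.

- If $Q_\alpha<0$, then $\|v_\alpha\|_\infty\le C|\xi_\alpha|^{2-2N}\|v\|_2$. These terms are summable even after two derivatives.
- If $Q_\alpha\ge0$, the $z$-component of $\xi_\alpha$ has modulus at least $c|\xi_\alpha|$. Since $h$ is a submersion, $|(DE^\varepsilon)^\top\xi|\ge c|\xi|$ on $\operatorname{supp}\psi_\alpha$ for all but finitely many such $\alpha$, provided $\eta$ and $\varepsilon_0$ are small. Integration by parts shows that the pairings with $\rho$ decay faster than any power of $|\xi_\alpha|$.

The same estimates and Taylor's formula expand $\langle\mathsf E^\varepsilon v,\rho\rangle$ to order $\varepsilon^{2/3}$, with error $O(\delta\|v\|_2\|\rho\|_{C^k})$.

For smooth $g$ we have $\mathsf M^\varepsilon\mathsf Ag=\mathsf AK^\varepsilon g$ and $\mathsf E^\varepsilon\mathsf Ag=g\circ E^\varepsilon$. So for large $\operatorname{Re}s$, (C1) becomes

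$$\mathcal R^\varepsilon f=I^\varepsilon_{\rm in}f+e^{-s\mathcal T^\varepsilon_{\rm in}}\,\mathsf E^\varepsilon(1-\mathsf M^\varepsilon)^{-1}\mathsf AI^\varepsilon f. \tag{C4}$$

This continues $\mathcal R^\varepsilon$ to the half-strip, with residues of finite rank. Since $A$ is arbitrary, (i) follows.

**Step 4: expansion.** Let $s$ range over a compact set. Call a family $\mathsf L^\varepsilon$ *admissible* if it is uniformly bounded on each $X_j$ and

$$\mathsf L^\varepsilon-\mathsf L^0=O(\varepsilon^{2/3}):X_j\to X_{j+1},\qquad \mathsf L^\varepsilon-\mathsf L^0=\varepsilon^{2/3}\mathsf L^1+O(\delta):X_0\to X_2 .$$

Products of admissible families are admissible. So are uniformly bounded inverses, by the resolvent identity applied twice, because $\varepsilon^{4/3}=o(\delta)$.

The family $\mathsf M^\varepsilon$ is admissible. To see this, join $(\mathcal P^\varepsilon,\mathcal T^\varepsilon)$ to the data of the delayed flow at $\mu=\varepsilon^{2/3}$, by geodesic interpolation. The derivative of $K$ along this path is a finite sum of operators as in Lemma 3, with $q\le1$ and coefficients $O(\delta)$. The first and second $\mu$-derivatives of the delayed operator are such sums with $q\le1$ and $q\le2$, and with bounded coefficients. Taylor's formula gives the claim.

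Hence $\mathsf G^\varepsilon$ is admissible, and

$$\mathfrak d^\varepsilon=\mathfrak d^0+O(\varepsilon^{2/3}). \tag{C5}$$

By (C3), $(1-\mathsf M^\varepsilon)^{-1}$ is admissible on compact sets where $\mathfrak d^0\ne0$. On these sets, (C4) gives (5). The coefficient $\mathcal R^1$ is obtained from (C4) by the product rule, so it is meromorphic.

The same argument shows that the resolvent $\hat{\mathcal R}^\mu$ of the delayed flow equals $\mathcal R^0+\mu\mathcal R^1+O(\mu^2)$. For large $\operatorname{Re}s$, the series (C1) for $\hat{\mathcal R}^\mu f$ converges in $C^1$ with respect to $(p,\mu)$. With $z=h(p)$ and $T=T(p)$, its sum satisfies

$$\hat{\mathcal R}^\mu f(p)=\int_0^{T}e^{-s\tau}U^0_\tau f(p)\,d\tau+e^{-sT}\Bigl\{f(z)\int_0^{\mu\Delta(z)}e^{-s\tau}d\tau+e^{-s\mu\Delta(z)}\hat{\mathcal R}^\mu f(d^\mu(z))\Bigr\}.$$

Differentiating at $\mu=0$ and iterating gives (6).

**Step 5: multiplicities.** Fix $\lambda$ in the half-strip. Let $\mathcal N^\varepsilon$ be the space of principal parts at $\lambda$ of $(1-\mathsf M^\varepsilon(s))^{-1}w(s)$, where $w$ ranges over the $X_0$-valued polynomials. By (C3) and the Smith normal form, $\dim\mathcal N^\varepsilon=\operatorname{ord}_\lambda\mathfrak d^\varepsilon$. By (C4), each residue of $\mathcal R^\varepsilon f$ has the form

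$$\Lambda v=\operatorname{Res}_\lambda\bigl[e^{-s\mathcal T_{\rm in}^\varepsilon}\mathsf E^\varepsilon v(s)\bigr],\qquad v\in\mathcal N^\varepsilon .$$

Thus

$$\operatorname{rank}\operatorname{Res}_\lambda\mathcal R^\varepsilon\le\operatorname{ord}_\lambda\mathfrak d^\varepsilon. \tag{C6}$$

We now show that equality holds at $\varepsilon=0$.

*Every $\Lambda v$ is a residue.* Since $\mathcal N^0$ is finite-dimensional, each $v\in\mathcal N^0$ arises from a polynomial $w$ whose coefficients are finite sequences. Replacing $w$ by $\mathsf M^0w=\mathsf Ag_s$ does not change the principal part. Here $g_s=K^0(s)\mathsf Sw(s)$ is a smooth function of $z$ alone.

Take a smooth $\beta$ supported in $(0,T_0)$ with integral one. On $W_{\rm a}\cap h^{-1}(Z)$ put

$$f_s=e^{s(T_0-T)}\beta(T)\,g_s(h).$$

Then $I^0f_s=g_s$, because $T\ge T_0$ between the jump and the return. Replace $f_s$ by a Taylor polynomial $\sum_j(s-\lambda)^jf_j$ of high order, and extend the $f_j$ smoothly to $\mathbb R^{m+n}$.

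Along singular orbits, the $f_j$ vanish near all jump and drop points. Integration by parts in $\tau$ therefore gives $(s-\lambda)\mathcal R^0f_j=\mathcal R^0(-\partial_T-\lambda)f_j+f_j\circ\pi$. So $f=\sum_j(-\partial_T-\lambda)^jf_j$ is an observable for which

$$\mathcal R^0(s)f-e^{-s\mathcal T^0_{\rm in}}\mathsf E^0v(s)\quad\text{is holomorphic at }\lambda. \tag{C7}$$

*The map $\Lambda$ is injective.* Suppose that $\Lambda v=0$. By (C7) and (4), $\mathcal R^0f$ is holomorphic at $\lambda$. So every coefficient $v_j$ of $v$ satisfies $\mathsf E^0v_j=0$. We claim that $\mathsf M^0(s)v_j=0$ for all $s$.

Choose a finite-dimensional family $H_t$ of maps defined near $P(Z)$, with $H_0={\rm id}$, such that each $t\mapsto H_t(z)$ is a submersion into $Z$. Define $\mathsf M_t$ as $\mathsf M^0$, with $P$ replaced by $H_t\circ P$. By Lemma 3, $\mathsf M_t\to\mathsf M^0$ from $X_0$ to $X_1$ as $t\to0$.

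Average $\mathsf M_tv_j$ against a smooth probability density supported near $t=0$. Each Fourier coefficient of the average has the form $\sum_\alpha\int_Z(\theta_\alpha v_{j,\alpha})(0,z)\,d\nu(z)$, where $\nu$ is a smooth density compactly supported in $h(V)$. Since $h$ is a submersion, $\nu$ is the image under $h$ of some $\rho\in C_c^\infty(V)$. So the coefficient equals $\langle\mathsf E^0v_j,\rho\rangle=0$. Shrinking the support in $t$ proves the claim.

Consequently $v=(1-\mathsf M^0)v$, which is holomorphic. Hence $v=0$, and equality holds in (C6) at $\varepsilon=0$. In particular the zeros of $\mathfrak d^0$ are exactly the poles of $\mathcal R^0$, which completes (ii).

**Step 6: proof of (iii).** By (C5) and Rouché's theorem, $\mathfrak d^\varepsilon$ has exactly $\ell$ zeros in the disc, at distance $O(\varepsilon^{2/(3\ell)})$ from $\lambda$. By (C6), the total multiplicity in the disc is at most $\ell$.

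Conversely, (5) shows that the contour integral of $\mathcal R^\varepsilon$ around the disc converges to that of $\mathcal R^0$, which has rank $\ell$. Rank is lower semicontinuous, so the total multiplicity is at least $\ell$.

If $\ell=1$, the pole is simple. For $f,\rho$ with $\operatorname{Res}_\lambda\langle\mathcal R^0f,\rho\rangle\ne0$,

$$\lambda^\varepsilon-\lambda=\frac{\oint(s-\lambda)\langle\mathcal R^\varepsilon f,\rho\rangle\,ds}{\oint\langle\mathcal R^\varepsilon f,\rho\rangle\,ds}.$$

Inserting (5) gives (7). ∎

## Appendix D. Proof of Theorem 2

We use the graph transform [26] and Sinai's series [27]. If $Z$ has a boundary, we construct the section over a slightly larger manifold, for which the hypotheses still hold. We write $\mathcal P=\mathcal P^\varepsilon$ and $\mathcal T=\mathcal T^\varepsilon$.

**Step 1: the foliation.** Let $D_{uu},D_{uz},D_{zu},D_{zz}$ be the blocks of $D\mathcal P$, where the first index denotes the component. By Lemma 2, the first three are $O(\delta)$ in every $C^k$, and $D_{zz}$ has a uniformly bounded inverse. The pullback of a plane field $dz=A\,du$ is $dz=\tilde A\,du$, where

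$$\tilde A=\bigl(D_{zz}-(A\circ\mathcal P)D_{uz}\bigr)^{-1}\bigl((A\circ\mathcal P)D_{uu}-D_{zu}\bigr).$$

For small $\varepsilon$, this is a contraction of the unit ball of $C^{k+2}$, and its fixed point is $O(\delta)$. The iterates of $A=0$ are integrable and converge in $C^1$, so the fixed point is integrable.

Its leaves are graphs over $B$, and $\mathcal P$ maps leaves into leaves. Label a leaf by its point $(0,\zeta)$, and keep the leaves with $\zeta\in Z$. Their union contains the images of $\mathcal P$ and $E^\varepsilon$, and we again call it $\Sigma$. We have $\zeta=z+O(\delta)$, and in the new coordinates

$$\mathcal P(u,\zeta)=\bigl(\mathcal U(u,\zeta),P^\varepsilon(\zeta)\bigr),\qquad \mathcal U=O(\delta),\quad P^\varepsilon=\hat P^\mu+O(\delta)\quad\text{in }C^{k+1}.$$

**Step 2: exponential contraction.** Locally, write $\mathcal P=H\circ S^\varepsilon_{T_0/2}$, where $H$ is the map to the next crossing of the section. By Lemma 1, $H$ is bounded in $C^2$. By (F1), $\mathcal P$ is exponentially $C^1$-close to $H\circ S^\varepsilon_{T_0/2}\circ\pi^\varepsilon$. The latter map has rank at most $n-1$, because $H$ is constant along orbits in the $n$-dimensional slow manifold.

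So all $n\times n$ minors of $D\mathcal P$ are $O(e^{-c/\varepsilon})$. Those containing the invertible block $DP^\varepsilon$ give

$$\partial_u\mathcal U=O(e^{-c/\varepsilon}). \tag{D1}$$

**Step 3: the return time.** For any $g$ we have $\|\partial_u(g\circ\mathcal P)\|_{C^k}\le C\delta\|\partial_ug\|_{C^k}$. Also $\partial_u\mathcal T=O(\delta)$. Hence

$$\psi(u,\zeta)=T_0+\sum_{j\ge0}\bigl[\mathcal T(\mathcal P^j(u,\zeta))-\mathcal T(\mathcal P^j(0,\zeta))\bigr]$$

converges in $C^k$ and equals $T_0+O(\delta)$. The function $r^\varepsilon=\mathcal T-\psi+\psi\circ\mathcal P$ has zero $u$-derivative, so it depends only on $\zeta$. Define

$$\Pi^\varepsilon=(\zeta,\psi)\ \text{ on }\Sigma,\qquad \Pi^\varepsilon=(\zeta\circ E^\varepsilon,\ \psi\circ E^\varepsilon+\mathcal T^\varepsilon_{\rm in})\ \text{ on }V .$$

Lemma 2 gives (ii).

**Step 4: the factor property.** We check (i) for orbit segments with both ends in $V\cup\Sigma$. It suffices to treat segments with no crossing of $\Sigma$ in their interior. If the segment starts in $V$, (i) is immediate from the definition.

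Suppose that it starts at $\sigma\in\Sigma$ and has duration $\tau>0$. By (A6), the orbit leaves the fold chart at time $T_0+\varepsilon^{2/3}\Delta+O(\delta)$, which exceeds $\psi(\sigma)$. Until then it avoids $\overline V$ and does not return to $\Sigma$. So $\psi(\sigma)<\tau\le\mathcal T(\sigma)$, and exactly one reset has occurred. Therefore

$$\Psi^\varepsilon_\tau\Pi^\varepsilon(\sigma)=\bigl(P^\varepsilon\zeta,\ \psi(\sigma)+r^\varepsilon(\zeta)-\tau\bigr)=\bigl(P^\varepsilon\zeta,\ \psi(\mathcal P\sigma)+\mathcal T(\sigma)-\tau\bigr)=\Pi^\varepsilon(S^\varepsilon_\tau\sigma).$$

Since $S^\varepsilon_\tau$ is injective, formula (i) now extends $\Pi^\varepsilon$ consistently to $V^\varepsilon$.

**Step 5: fibers and eigenfunctions.** Let $\Pi^\varepsilon(p)=\Pi^\varepsilon(p')$. Between two consecutive resets, each of the two orbits meets $\Sigma$ exactly once, and the two crossing points $\sigma_j,\sigma_j'$ lie on one leaf. By (D1), $|\sigma_j-\sigma'_j|\le Ce^{-cj/\varepsilon}$ for $j\ge0$. The crossing times differ by $|\psi(\sigma_j)-\psi(\sigma_j')|$, which obeys the same bound.

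The orbits stay in a fixed bounded set, and the return times are bounded. So Gronwall's inequality loses at most a factor $e^{C/\varepsilon}$ after the most recent crossing. This gives $|S^\varepsilon_\tau p-S^\varepsilon_\tau p'|\le e^{(C-c\tau)/\varepsilon}$, and (iii) follows after decreasing $c$.

For $\phi$ as in (iv),

$$|\phi(p)-\phi(p')|=e^{-\tau\operatorname{Re}\lambda}\,|\phi(S^\varepsilon_\tau p)-\phi(S^\varepsilon_\tau p')|\to0\qquad(\tau\to\infty).$$

Thus $\phi$ is a function of $\Pi^\varepsilon$. The eigenvalue equation between resets gives the first formula in (8), and across a reset it gives the second. ∎

## Appendix E. Proof of Theorem 3

**(i)** At both jump points $ab=2$, so $\Delta=\Omega$. The speed $|G|$ is $1$ at a jump point and $2$ at a drop point, and the two velocities have opposite signs. Hence $\hat r^\mu=\Theta/2+\frac32\Omega\mu+O(\mu^2)$.

The period of the cycle is the sum of the two values of $r^\varepsilon$, so it equals $\Theta+3\Omega\varepsilon^{2/3}+O(\delta)$. It follows that $e^{{\rm i}\omega^\varepsilon r^\varepsilon}=-1+O(\delta)$. The eigenfunction is Lipschitz on $V^\varepsilon$, whose closure is compact and avoids the origin. Since $T=\varphi(1)-\varphi(\bar x)$, the expansion follows from (8) and Theorem 2(ii).

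Finally, $|\phi^\varepsilon_{{\rm i}\omega}|=1$ and the complement of $D$ is a null set. Dominated convergence gives the last assertion.

**(ii)** Write $\phi=\phi^\varepsilon_\nu$. By symmetry and uniqueness, $|\phi(-p)|=|\phi(p)|$, so we may take $p\in D_+$. The component $\Sigma_+$ of the section in $D_+$ is a horizontal segment centered at some $x=x_\Sigma$. Let $u_*$ be the point where the cycle meets it.

By Liouville's formula, the transition map between two horizontal segments in $\{x>1\}$ has derivative

$$\frac{x_{\rm start}}{x_{\rm end}}\exp\Bigl(\frac1\varepsilon\int(1-x^2)\,d\tau\Bigr). \tag{E1}$$

*On the section.* Let $\mathcal P_2$ and $\mathcal T_2$ be the return map and return time of $\Sigma_+$ to itself. By (E1) and Lemmas 1 and 2, $\varepsilon\ln\mathcal P_2'$ and $\mathcal T_2$ converge in $C^1$ to the constants $2(\chi(1)-\chi(2))$ and $\Theta$. Since $\ln\mathcal P_2'(u_*)=\nu^\varepsilon\mathcal T_2(u_*)$, we get $\varepsilon\nu^\varepsilon\to\nu^0$.

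The eigenfunction vanishes on the cycle, so $q(u)=\phi(u)/(u-u_*)$ is continuous on $\Sigma_+$. By the eigenvalue equation and the mean value theorem, for some $\tilde u$ between $u$ and $u_*$,

$$q(u)=e^{-\nu^\varepsilon\mathcal T_2(u)}\,\mathcal P_2'(\tilde u)\,q(\mathcal P_2u)=\exp\bigl(o(1/\varepsilon)|u-u_*|\bigr)\,q(\mathcal P_2u).$$

The map $\mathcal P_2$ contracts by a factor less than $1/2$. Iterating gives $q(u)=q(u_*)e^{o(1/\varepsilon)}$, uniformly in $u$. Here $q(u_*)\ne0$, since otherwise $\phi$ would vanish identically. Therefore

$$\varepsilon\ln|\phi(p)|=\varepsilon\ln|q(u_*)|-\nu^0\bigl(\varphi(x_\Sigma)-\varphi(\bar x)\bigr)+\varepsilon\ln|E^\varepsilon(p)-u_*|+o(1). \tag{E2}$$

*The distance on entry.* We join the orbit of $p$ to the cycle by a horizontal segment. It will lie in a fixed compact subset of $D_+\cap\{x>1\}$ and have length bounded below.

- If $|y(p)|<2/3$, then $p\notin W$. After a fixed fast time, its orbit is in $\{x>1\}$, at a positive distance from $W$ and at height $y(p)+O(\varepsilon)$. The cycle passes this height at $x=\bar x+o(1)$. Take the segment between these two points.
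- If $y(p)>2/3$, consider the height $2/3+o(1)$ at which the cycle crosses $x=3/2$ during its jump to the right. The orbit of $p$ passes this height at $x=2+o(1)$. Take the segment between these two points.

The entry map sends the ends of the segment to $E^\varepsilon(p)$ and $u_*$. By (E1), Lemma 1 and the mean value theorem,

$$\varepsilon\ln|E^\varepsilon(p)-u_*|\to\chi(x_\Sigma)-\chi(\min\{\bar x,2\}).$$

So (E2) equals $\Phi(p)+o(1)$ plus a term independent of $p$. Subtracting the same formula for $p'$ completes the proof. ∎
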